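# How Many Landmarks Does Nyström $M$-HSIC Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström $M$-HSIC estimator of Kalinke and Szabó measures the joint dependence of $M$ random variables from $n$ observations using $n'\ll n$ landmarks. Its guarantee depends on the effective dimension of the unknown joint distribution. We determine how many landmarks the rate $n^{-1/2}$ actually requires in two regimes, and in both the obstruction already occurs under independence.

For fixed $M$, half-integer Matérn kernels and marginals of tail index $p$, the answer is $n^{(1+p)/(1+2p)}$ up to logarithms, uniformly over all couplings. This can be polynomially fewer landmarks than any approximation of the joint mean embedding needs.

For $M$ of order $\log n'$, the acceleration disappears. For infinitely divisible kernels and non-degenerate marginals under mild regularity, there is a window of such $M$ in which no landmarks and no real weights achieve an error below $(1-o(1))/\sqrt{n'}$. This is the error of discarding all but $n'$ observations, constant included. An explicit instance is $\lceil\log n'\rceil$ independent standard normal variables with the kernel $e^{-(x-y)^2}$.

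## 1 Introduction

The Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005) is the distance between the kernel mean embeddings of a distribution and of the product of its marginals. It applies to any number $M\ge2$ of components (Pfister et al., 2018). Its quadratic-time estimator, V-HSIC, converges at the rate $n^{-1/2}$, which is minimax optimal (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026). What remains open to improvement is the cost.

Kalinke and Szabó (2023) project each of the $M+1$ embeddings onto the span of $n'$ landmarks, at cost $\mathcal O(Mn'^3+Mn'n)$. They bound the resulting error by the errors of the individual embeddings, using a theorem of Chatalic et al. (2022). Later Nyström analyses, with leverage scores (Chatalic et al., 2023) or for two-sample tests (Chatalic et al., 2025), also rest on spectral assumptions about the sampled distribution. For HSIC, this means assuming something about the coupling one is trying to measure, and the assumption hides the effect of $M$.

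The closest lower bounds come from numerical integration. The Schur product technique (Vybíral, 2020; Hinrichs et al., 2021; Krieg and Vybíral, 2023) handles arbitrary weights for kernels that are sums of squares. If the embedding $\mu$ is a constant function, it gives a squared error of at least $\|\mu\|^2(1-n'\|\mu\|^2)$, a quantity that never exceeds $1/(4n')$. Gaussian and Matérn spaces on $\mathbb R$ contain no non-zero constant. A related spectral bound for a class of quadratic forms appears in Novak and Sengelen Sevim (2026). The lower bounds we know for Gaussian kernels (Karvonen et al., 2021; Gnewuch et al., 2024) concern exponential convergence and its tractability. For Gaussian energy in high dimension, Cohn and de Courcy-Ireland (2018) proved an analogous optimality of random lattices.

**Table 1:** Landmarks for the rate $n^{-1/2}$, with a Matérn kernel and Student $t_p$ marginals. The first three rows omit logarithms.

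| Target | Components | Landmarks | Number | Location |
|---|---|---|---|---|
| joint embedding | fixed $M$ | uniform | at least $n^{(M+p)/(M+2p)}$ | Section 5.1 |
| joint embedding | fixed $M$ | arbitrary | at least $n^{M/(M+2p)}$ | Section 5.1 |
| **HSIC** | fixed $M$ | uniform | exactly $n^{(1+p)/(1+2p)}$ | Proposition 4.1 |
| **HSIC** | $M$ up to $C\log n$ | arbitrary | $\Theta(n)$ | Proposition 4.2 |

Our **contributions** are the following.

1. For Matérn kernels, we remove the joint distribution from the guarantee of the unmodified estimator, and we prove a matching lower bound.
2. We find the exact asymptotic error of the best $n'$-term approximation of a product embedding in a window $M\asymp\log n'$. It follows that no landmark selection or weighting can rescue the estimator there.
3. We give examples showing that the first result cannot be obtained by bounding embedding errors, and that it fails for general bounded kernels.

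Section 2 fixes notation and Section 3 recalls the estimator. Section 4 states the results, and Section 5 contains the examples. The remaining proofs are in the appendix.

## 2 Notations

Let $\ell$ be a kernel with $\ell(x,x)=1$, and let $k=\ell^{\otimes M}$. Write $\mathcal H_k$ for the reproducing kernel Hilbert space of $k$, $\phi(x)=k(\cdot,x)$, and $\mu_k(\nu)=\int\phi\,\mathrm d\nu$ for a finite measure $\nu$. Norms without a subscript are those of the Hilbert space at hand. Logarithms are natural.

For $X\sim\mathbb P$ with marginals $\mathbb P_m$, put
$$\mathbb P_\otimes=\otimes_{m=1}^M\mathbb P_m,\qquad \mu=\mu_k(\mathbb P),\qquad \mu_m=\mu_\ell(\mathbb P_m),\qquad \mu_\otimes=\otimes_{m=1}^M\mu_m .$$
Then $\mathrm{HSIC}(\mathbb P)=\|\mu-\mu_\otimes\|$. With $C_k=\mathbb E[\phi(X)\otimes\phi(X)]$, the effective dimension is $\mathcal N_X(\lambda)=\operatorname{tr}\,C_k(C_k+\lambda I)^{-1}$.

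A *cube* is a set $U=j+[0,1)^M$ with $j\in\mathbb Z^M$. The *occupancy* of a probability measure $\mathbb Q$ is
$$\mathcal S(\mathbb Q)=\sum_U\min\{1,n'\mathbb Q(U)\}\in[1,n'].$$

The *Matérn kernel of order* $s\in\{1,2,\dots\}$ on $\mathbb R$ has spectral density proportional to $(a^2+\omega^2)^{-s}$, where $a>0$. Order one is the Laplace kernel. The norm of the product space is local:
$$\|f\|^2=\sum_U\|f\|_U^2,\qquad \|f\|_U^2=\int_U\mathcal E(f),\qquad \mathcal E(f)=\sum_{\alpha\in\{0,\dots,s\}^M}b_\alpha|\partial^\alpha f|^2, \tag{1}$$
with all $b_\alpha>0$. Moreover, $\sup_U|f|\le C\|f\|_U$.

Throughout, $3\le n'\le n$, and the constants $c,C>0$ may change from line to line. We write $x\lesssim y$ if $x\le C(\log n')^Cy$ with $C$ depending only on $M$ and $\ell$. The symbol $\asymp$ hides constants only.

## 3 The Existing Estimator

Given $n$ i.i.d. observations from $\mathbb P$, let $\hat{\mathbb P}_n$ be their empirical measure, and let $\hat\mu,\hat\mu_m$ be the empirical embeddings. Draw landmarks $Z_1,\dots,Z_{n'}$ from the observations, uniformly and with replacement. Let $\Pi$ be the orthogonal projection onto the span of the $\phi(Z_i)$, and let $\Pi_m$ be the analogous projection for the $m$-th coordinates. Nyström $M$-HSIC is
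$$\mathrm{HSIC}_{\mathrm N}=\|\Pi\hat\mu-\tilde\mu_\otimes\|,\qquad \tilde\mu_\otimes=\otimes_{m=1}^M\tilde\mu_m,\qquad \tilde\mu_m=\Pi_m\hat\mu_m .$$

Kalinke and Szabó (2023, Proposition 4.1 and Remark 2) obtain the rate $n^{-1/2}$ with $n'$ of order $n^{1/(2-\gamma)}\log n$. They require both the joint and the marginal effective dimensions to be $\mathcal O(\lambda^{-\gamma})$. If these dimensions are logarithmic, order $\sqrt n\log n$ suffices.

The projection $\tilde\mu_m$ is at least as close to $\hat\mu_m$ as the plain average of the landmark features is. Hence, for every distribution,
$$\mathbb E\|\tilde\mu_m-\mu_m\|\le n'^{-1/2}+n^{-1/2}\le2n'^{-1/2}. \tag{2}$$

## 4 Results

### 4.1 A Fixed Number of Components

Our first lemma says that the Nyström error of a *distance* is governed by the reference measure alone, although the landmarks come from the other measure.

**Lemma 4.1 (Nyström error of a distance).** *Let $\ell$ be a Matérn kernel, and let $\mathbb Q,\mathbb Q_0$ be any probability measures on $\mathbb R^M$. Let $\Pi$ be formed from $n'$ i.i.d. draws of $\mathbb Q$. Then*
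$$\mathbb E\,\Big|\,\|\Pi\mu_k(\mathbb Q)-\mu_k(\mathbb Q_0)\|-\|\mu_k(\mathbb Q)-\mu_k(\mathbb Q_0)\|\,\Big|\lesssim\frac{\sqrt{\mathcal S(\mathbb Q_0)}}{n'} .$$

**Proposition 4.1 (Sharp bound from the marginals alone).** *Let $\ell$ be a Matérn kernel, fix $M\ge2$, and put $r=\frac{1+2p}{2+2p}$ for $p>0$.*

*(i) There is $C=C(M,\ell)$ such that, for every $\mathbb P$ on $\mathbb R^M$,*
$$\mathbb E\,|\mathrm{HSIC}_{\mathrm N}-\mathrm{HSIC}(\mathbb P)|\le\frac{M+1}{\sqrt n}+C(\log n')^C\,\frac{\sqrt{\mathcal S(\mathbb P_\otimes)}}{n'} .$$

*(ii) If $\Pr(|X_m|>t)\le Kt^{-p}$ for all $m$ and $t>0$, the last term is at most $C(\log n')^Cn'^{-r}$, with $C=C(M,\ell,K,p)$.*

*(iii) If the $X_m$ are independent Student $t_p$ variables, then $\mathrm{HSIC}(\mathbb P)=0$, but $\mathbb E\,\mathrm{HSIC}_{\mathrm N}\ge c\,n'^{-r}$ for all sufficiently large $n'$ and all $n\ge n'$.*

**Remark 1.**

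- **Number of landmarks.** Up to logarithms, $n^{(1+p)/(1+2p)}$ landmarks are necessary and sufficient. The exponent does not depend on $M$, and the runtime is subquadratic whenever $p>1$. For exponential tails, $\mathcal S(\mathbb P_\otimes)$ is polylogarithmic, so $\tilde{\mathcal O}(\sqrt n)$ landmarks suffice for every coupling.
- **Why the coupling does not matter.** A coupling can make its embedding harder to approximate only by moving mass away from the cubes that $\mathbb P_\otimes$ occupies. Doing so increases HSIC. The missed part $e$ of the embedding then enters at second order, as $\|e\|^2/\mathrm{HSIC}(\mathbb P)$, and the two effects cancel.

### 4.2 Logarithmically Many Components

Now let $\mathbb P=\mathbb P_0^{\otimes M}$, so that $\mathrm{HSIC}(\mathbb P)=0$. The kernel $\ell$ and the marginal $\mathbb P_0$ on $\mathbb R^d$ are fixed.

**Assumption 1.** The kernel $\ell$ is positive and infinitely divisible, that is, $\ell^t$ is a kernel for all $t>0$. For some $C,\theta,p>0$, we have $1-\ell(x,y)\le C\|x-y\|^\theta$ and $\int\|x\|^p\,\mathrm d\mathbb P_0<\infty$. Finally, $\|\mu_\ell(\mathbb P_0)\|<1$.

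This covers the Gaussian, Laplace and inverse multiquadric kernels. It also covers the Matérn kernels, because Student distributions are infinitely divisible (Grosswald, 1976). For all of these, the last condition only excludes point masses.

Let $\psi$ be a feature map of $\sqrt\ell$, and put $G=\int\psi\otimes\psi\,\mathrm d\mathbb P_0$. The positive eigenvalues $\lambda_j$ of $G$ sum to one. For a bounded operator $B$, define
$$F_B(x)=\langle B\psi(x),\psi(x)\rangle .$$
We use the same notation for $M$ components, with $\psi(x)=\otimes_m\psi(x_m)$. Let $\Lambda_{n'}$ be the sum of the $n'$ largest eigenvalues of $G^{\otimes M}$, and define the minimal error
$$e(n',M)=\inf_{z_i\in(\mathbb R^d)^M,\ \alpha_i\in\mathbb R}\Big\|\mu_\otimes-\sum_{i=1}^{n'}\alpha_i\phi(z_i)\Big\| .$$

The next lemma is an operator form of the Schur product technique.

**Lemma 4.2 (Lower bound for arbitrary weights).** *If $0\preceq B\preceq I$ and $F_B\in\mathcal H_k$, then*
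$$e(n',M)\ge\frac{\int F_B\,\mathrm d\mathbb P-\Lambda_{n'}}{\sqrt{n'}+\|F_B\|}.$$

The classical choice $B=I$ gives the constant function, which is not available here. We use $B=G^{\otimes M}(G^{\otimes M}+\lambda I)^{-1}$ instead. The obvious estimate $\|F_B\|\le\|B\|_{\mathrm{HS}}$ is too weak: it is $o(\sqrt{n'})$ only when the numerator is at most $o(1)$. The following strict inequality gains an exponential factor. Spaces are complexified here, and powers of $G$ vanish on $\ker G$.

**Lemma 4.3 (Strict contraction).** *Under Assumption 1,*
$$\rho:=\sup_{t\in\mathbb R}\|F_{G^{1/2+it}}\|_{\mathcal H_\ell}<1 .$$

Define
$$R_+=-\sum_j\lambda_j\log\lambda_j,\qquad R_-=R_+-2\log(1/\rho).$$
Thus $R_+$ is the von Neumann entropy of the covariance operator of $\sqrt\ell$. See Bach (2023) for such entropies.

A *landmark estimator* is any statistic of the form
$$\Big\|\sum_{i=1}^{n'}\alpha_i\phi(z_i)-\otimes_{m=1}^M\tilde\mu_m\Big\|$$
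whose marginal estimates satisfy $\max_m\mathbb E\|\tilde\mu_m-\mu_m\|=\mathcal O(n'^{-1/2})$. The points $z_i$ and the real weights $\alpha_i$ may depend on the data, and on $\mathbb P$, in any way. By (2), $\mathrm{HSIC}_{\mathrm N}$ is a landmark estimator.

**Proposition 4.2 (No gain over subsampling).** *Under Assumption 1, $0<R_-<R_+<\infty$. Let $n'\to\infty$ with $(\log n')/M\to R\in(R_-,R_+)$. Then:*

*(i) $e(n',M)=(1+o(1))/\sqrt{n'}$.*

*(ii) Every landmark estimator is at least $(1-o_{\mathrm P}(1))/\sqrt{n'}$.*

*(iii) If $n'=o(n)$, then $\sqrt{n'}\,\mathrm{HSIC}_{\mathrm N}\to1$ in probability.*

*In contrast, if $M\to\infty$, $M=o(\log n')$ and $n'=o(n)$, then $\sqrt{n'}\,\mathrm{HSIC}_{\mathrm N}\to0$ in probability.*

**Remark 2.**

- **Linearly many landmarks.** A landmark estimator with rate $n^{-1/2}$ uniformly over $M\le(\log n)/R_-$ needs $n'=\Omega(n)$. This includes leverage scores, greedy selection, thinning and optimized points outside the sample. V-HSIC keeps the rate $n^{-1/2}$ on these instances, by the argument for (7) below. The last claim of the proposition shows that the order $\log n'$ is the right one.
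- **Scope.** The lower bounds concern estimation in the landmark format, with a fixed bandwidth. They do not address the power of permutation tests, or other accelerations such as that of Choi et al. (2026). We do not claim that $R_\pm$ are the exact endpoints of the window. Whether Proposition 4.1 extends to the Gaussian kernel is left open.

## 5 Examples

### 5.1 HSIC Is Easier Than the Joint Embedding

Let $\ell$ be a Matérn kernel. Fix a smooth $\chi\ge0$ of unit norm in $\mathcal H_\ell$, supported in $(0,1)$. Let $\chi_U$ be the translate of $\chi^{\otimes M}$ to the cube $U$. By (1), these functions are orthonormal. If $v$ is a linear combination of landmark features, then $\langle v,\chi_U\rangle=0$ for every cube $U$ without a landmark. Bessel's inequality gives
$$\|v-f\|^2\ge\sum_{U\text{ without a landmark}}\langle f,\chi_U\rangle^2\qquad(f\in\mathcal H_k). \tag{3}$$

Let $\mathbb P$ be the multivariate Student distribution, with density proportional to $(1+\|x\|^2/p)^{-(M+p)/2}$. Its marginals are $t_p$. Each of the $T^M$ cubes in $[T,2T)^M$ satisfies $\langle\mu,\chi_U\rangle\asymp\mathbb P(U)\asymp T^{-M-p}$. If at least half of them contain no landmark, (3) gives $\|v-\mu\|\ge cT^{-M/2-p}$.

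- For uniform landmarks, take $T=\lceil Cn'^{1/(M+p)}\rceil$ with $C$ so large that $n'\mathbb P(U)\le1/8$. By Markov's inequality, at least half of the cubes are empty with probability at least $3/4$. Accuracy $\mathcal O(n^{-1/2})$ therefore requires $n'\ge cn^{(M+p)/(M+2p)}$.
- For arbitrary landmarks, take $T=\lceil(2n')^{1/M}\rceil$. This gives $n'\ge cn^{M/(M+2p)}$.

Take $M=10$ and $p=3$. An analysis through the joint embedding cannot go below $n^{13/16}$ uniform landmarks, or $n^{5/8}$ optimally placed ones. Proposition 4.1 shows that $\tilde{\mathcal O}(n^{4/7})$ uniform landmarks suffice.

### 5.2 Some Assumption on the Kernel Is Needed

On $\mathbb N\times\{\pm1\}$, let $\ell((i,\sigma),(j,\sigma'))=\sigma\sigma'\mathbf 1\{i=j\}$. Draw an index $i\in\mathbb N^M$ with probability $q_i\propto\|i\|_\infty^{-M-p}$. Draw the $M$ signs uniformly, but condition on their product being one whenever $q_i\le1/(16n')$.

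The marginals do not depend on $n'$. They satisfy $\mu_m=0$ and $\mathcal N_{X_m}(\lambda)\asymp\lambda^{-1/(1+p)}$. Furthermore,
$$\mathrm{HSIC}(\mathbb P)^2=\sum_{q_i\le1/(16n')}q_i^2\asymp n'^{-(M+2p)/(M+p)} .$$
Each index in this sum appears among the landmarks with probability at most $1/16$, so $\mathbb E\|\Pi\mu\|\le\mathrm{HSIC}(\mathbb P)/4$. Also $\mathrm{HSIC}_{\mathrm N}\le\|\Pi\mu\|+\|\hat\mu-\mu\|+\|\hat\mu_1\|$. Hence
$$\mathbb E\,\mathrm{HSIC}_{\mathrm N}\le\tfrac14\mathrm{HSIC}(\mathbb P)+2n^{-1/2}.$$
So $n'\ge cn^{(M+p)/(M+2p)}$ is necessary. This equals $cn^{1/(2-\gamma)}$ for the *joint* exponent $\gamma=M/(M+p)$. For general bounded kernels, the joint effective dimension cannot be dropped from the original guarantee.

### 5.3 Gaussian Data with a Gaussian Kernel

Let $\ell(x,y)=e^{-(x-y)^2}$, $\mathbb P_0=N(0,1)$ and $M=\lceil\log n'\rceil$. We show that conclusions (i)–(iii) of Proposition 4.2 hold.

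The eigenvalues of $G$ are $(1-b)b^j$ for $j\ge0$, where $b=\frac{\sqrt5-1}{\sqrt5+1}$ (Rasmussen and Williams, 2006, Section 4.3.1). Thus $R_+=\sqrt5\log\frac{1+\sqrt5}2>1.07$, and $\Lambda_{n'}\to0$ by (6) below.

Let $\varphi$ be the density of $N(0,I_M/4)$. Then $\psi(x)=\sqrt{\varphi(\cdot-x)}\in L^2(\mathbb R^M)$ is a feature map of $\sqrt k$, and $\varphi(\cdot-x)/\|\varphi\|_{L^2}$ is a feature map of $k$. Let $B$ be multiplication by the indicator of the centered ball $\Omega$ of squared radius $\frac54e^{0.02}M$. Then $F_B=\mathbf 1_\Omega*\varphi$. Its integral under $\mathbb P$ is the $N(0,\frac54I_M)$ measure of $\Omega$, which tends to one. By Theorem A.2,
$$\|F_B\|^2\le\operatorname{vol}(\Omega)\,\|\varphi\|_{L^2}^2\le\big(2\pi e\cdot\tfrac54e^{0.02}\big)^{M/2}\pi^{-M/2}\le e^{0.97M}=o(n').$$
Lemma 4.2 now gives the lower bound in (i). The rest of Section A.2.6 applies unchanged.

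## A Appendix

### A.1 External Theorems

**Theorem A.1 (Chatalic et al., 2022, Theorem 4.1).** *In the setting of Section 3 on a Euclidean domain, let $\delta\in(0,1)$ and $n'\ge\max(67,12\|C_k\|_{\mathrm{op}}^{-1})\log(n'/\delta)$. With probability at least $1-\delta$,*
$$\|\Pi\hat\mu-\mu\|\le C_\delta\bigg(\frac1{\sqrt n}+\frac1{n'}+\frac1{n'}\sqrt{\log(n'/\delta)\,\mathcal N_X\Big(\frac{12\log(n'/\delta)}{n'}\Big)}\bigg),$$
*where $C_\delta$ depends only on $\delta$.*

**Theorem A.2 (Steinwart and Christmann, 2008, Theorem 4.21).** *Let $\Phi$ be any feature map of $k$. Then $x\mapsto\langle w,\Phi(x)\rangle$ belongs to $\mathcal H_k$. Its norm is the norm of the projection of $w$ onto the closed span of the $\Phi(x)$.*

Since $\psi\otimes\psi$ is a feature map of the squared kernel, this gives $\|F_B\|\le\|B\|_{\mathrm{HS}}$.

**Theorem A.3 (Schoenberg, 1938).** *A positive kernel with unit diagonal is infinitely divisible if and only if it equals $\exp(-\|\xi(x)-\xi(y)\|^2)$ for some map $\xi$ into a real Hilbert space.*

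### A.2 Proofs

We write $N=n'$. The range of $I-\Pi$ consists of the functions in $\mathcal H_k$ that vanish at all landmarks.

#### A.2.1 Two Lemmas for the Proof of Lemma 4.1

The first lemma combines standard tools: control variates, leave-one-out distances and hyperbolic cross approximation.

**Lemma A.1 (Error on a cube).** *In the setting of Lemma 4.1, there are random variables $\varepsilon_U\ge0$ such that $|\int_Ug\,\mathrm d\mathbb Q|\le\varepsilon_U\|g\|_U$ for all $g\in\operatorname{ran}(I-\Pi)$, and*
$$\mathbb E\varepsilon_U^2\lesssim\min\{1,N\mathbb Q(U)\}/N^2 .$$
*Consequently, $\mathbb E\|(I-\Pi)\mu_k(\mathbb Q)\|^2\lesssim\mathcal S(\mathbb Q)/N^2$.*

*Proof.* In the mixed Sobolev space with norm $\|\cdot\|_U$, let $v(x)$ represent evaluation at $x\in U$. Put $v(x)=0$ for $x\notin U$. Let $\varepsilon_U$ be the distance from $\bar v=\int v\,\mathrm d\mathbb Q$ to the span of the $v(Z_i)$. Then the first inequality holds, and $\varepsilon_U\le C\mathbb Q(U)$. The final claim follows from the first two by (1) and Cauchy–Schwarz. It remains to show $\mathbb E\varepsilon_U^2\lesssim N^{-2}$.

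*Reduction.* Let $N_1=\lfloor N/2\rfloor$. Let $\Pi'$ project onto the span of the first $N_1$ vectors $v(Z_i)$, and let $\hat v$ be the average of the others. The vector $\Pi'\bar v+(I-\Pi')\hat v$ lies in the span of all $N$ vectors. By independence and then exchangeability,
$$\mathbb E\varepsilon_U^2\le\frac{\mathbb E\|(I-\Pi')v(Z_{N_1+1})\|^2}{N-N_1}\le\frac4{N^2}\,\mathbb E\sum_{i\le N_1+1}\sigma_i^2 .$$
Here $\sigma_i$ is the distance from $v(Z_i)$ to the span of the other vectors among the first $N_1+1$. We prove $\sum_i\sigma_i^2\lesssim1$ for every configuration.

*Counting.* Suppose that every $v(x)$ is within squared distance $\delta$ of a subspace of dimension $D$. We claim that at most $4D$ indices satisfy $\sigma_i^2\ge4\delta$.

Let $J$ be the set of these indices and $\mathbf K$ the Gram matrix of the corresponding vectors. For $i\in J$ we have $\mathbf K\succeq4\delta\,\mathbf e_i\mathbf e_i^{\mathsf T}$. So each diagonal entry of $\mathbf K(\mathbf K+4\delta\mathbf I)^{-1}$ is at least $1/2$. The eigenvalues of $\mathbf K$ beyond the $D$ largest sum to at most $|J|\delta$. Taking the trace gives $|J|/2\le D+|J|/4$, which is the claim.

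*Subspaces.* On $[0,1]$, expand $g'$ in the Haar basis and integrate. This gives $g=\sum_\beta c_\beta(g)s_\beta$ with $\sum_\beta c_\beta(g)^2=g(0)^2+\|g'\|_{L^2}^2$. Level zero consists of the functions $1$ and $x$. Level $j\ge0$ has at most $2^{j+1}$ functions, whose squares sum to at most $2^{1-j}$ at every point.

Tensorize this expansion. The squared coefficients then sum to at most $C\|g\|_U^2$. Keep the coefficient functionals of total level at most $L$. For $0\le L\le\lceil\log_2N\rceil$, their span has
$$D\le\Gamma2^L,\qquad\delta=\Gamma2^{-L},\qquad\Gamma=C(\log N)^{M-1}.$$
We may also assume $\|v(x)\|^2\le\Gamma$.

By the counting claim, the $\sigma_i^2$ in $[4\Gamma2^{-L},8\Gamma2^{-L})$ sum to at most $32\Gamma^2$. Those below $4\Gamma/N$ sum to at most $4\Gamma$. Summing over $L$ gives $\sum_i\sigma_i^2\lesssim1$. ∎

The second lemma uses exponential weights, in the manner of Combes and Thomas (1973). Fix a smooth probability density $\zeta$ supported in the unit ball of $\mathbb R^M$.

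**Lemma A.2 (Localization).** *Let $\ell$ be a Matérn kernel, let $\nu$ be a finite measure carried by $A\subset\mathbb R^M$, and put $g=(I-\Pi)\mu_k(\nu)$ for any finite set of landmarks. There are $C_0\ge3$ and $C$, depending only on $M$ and $\ell$, such that $|g|\le C\|g\|/N$ on every cube at distance at least $C_0\log N$ from $A$.*

*Proof.* Let $u=\min\{(\operatorname{dist}(\cdot,A)-1)_+,T\}*\zeta$. Then $u=0$ on $A$, and $u=T$ at distance at least $T+2$ from $A$. The derivatives of $u$ of orders $1,\dots,Ms$ are bounded independently of $A$ and $T$. For $0<\epsilon\le1$, the weight $w=e^{\epsilon u}$ therefore satisfies $|\partial^\beta w|\le C\epsilon w$ for $1\le|\beta|\le Ms$.

The function $wg$ belongs to $\mathcal H_k$ and vanishes at the landmarks. Hence
$$\langle g,wg\rangle=\langle\mu_k(\nu),wg\rangle=\int g\,\mathrm d\nu=\|g\|^2 .$$
By (1) and the Leibniz rule, $\langle g,wg\rangle\ge(1-C\epsilon)\int w\,\mathcal E(g)$. Fix $\epsilon$ with $C\epsilon\le1/2$, and take $T=2\epsilon^{-1}\log N$. On a cube $U$ at distance at least $T+2$ from $A$, we have $w=N^2$. Thus $\|g\|_U^2\le2\|g\|^2/N^2$, and the claim follows from $\sup_U|g|\le C\|g\|_U$. ∎

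#### A.2.2 Proof of Lemma 4.1

Put $S=\mathcal S(\mathbb Q_0)$ and $\eta=\sqrt S/N\ge1/N$. Let $A$ be the union of the cubes with $\mathbb Q_0(U)\ge1/N$. There are at most $S$ such cubes, and $\mathbb Q_0(A^c)\le S/N$. Let $A'$ be the union of the cubes at distance less than $C_0\log N$ from $A$. It consists of $\lesssim S$ cubes. If $A$ is empty, so is $A'$, and the functions $f,F,g$ below are zero.

Let $f=\mu_k(\mathbb Q_0|_A)$. By (1) and Cauchy–Schwarz,
$$\|\mu_k(\mathbb Q_0)-f\|^2\le C\sum_{U\not\subset A}\mathbb Q_0(U)^2\le C\eta^2 .$$
It is therefore enough to prove $\mathbb E|D'-D|\lesssim\eta$, where
$$D=\|\mu_k(\mathbb Q)-f\|,\qquad D'=\|\Pi\mu_k(\mathbb Q)-f\| .$$
Put $e=(I-\Pi)\mu_k(\mathbb Q)$ and $g=(I-\Pi)f$. Then $\|g\|\le D'$, and expanding the square gives
$$D'^2-D^2=-\|e\|^2+2\int g\,\mathrm d\mathbb Q . \tag{4}$$

**First term.** The function $F=\mathbf 1\{\operatorname{dist}(\cdot,A)\le1\}*\zeta$ satisfies $\mathbf 1_A\le F\le\mathbf 1_{A'}$ and $\|F\|\le C\sqrt S$. Therefore
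$$\mathbb Q(A')\ge\int F\,\mathrm d\mathbb Q\ge\langle F,f\rangle-\|F\|D\ge1-S/N-C\sqrt S\,D .$$
It follows that $\mathcal S(\mathbb Q)\lesssim S+N\sqrt S\,D$. By Lemma A.1,
$$\mathbb E\|e\|^2\lesssim\eta^2+\eta D . \tag{5}$$

**Second term.** Apply Lemma A.1 on $A'$ and Lemma A.2 on its complement. This gives $|\int g\,\mathrm d\mathbb Q|\le Y\|g\|\le YD'$, where
$$Y=\Big(\sum_{U\subset A'}\varepsilon_U^2\Big)^{1/2}+\frac CN,\qquad\mathbb EY\lesssim\eta .$$

**Combining the terms.** The number $D$ is deterministic. If $D\le\eta$, use $|D'-D|\le\|e\|$ and (5). If $D>\eta$, divide (4) by $D+D'$ to obtain $|D'-D|\le\|e\|^2/D+2Y$, and use (5) again. In both cases $\mathbb E|D'-D|\lesssim\eta$. ∎

#### A.2.3 Proof of Proposition 4.1

**(i)** The error is at most
$$\|\tilde\mu_\otimes-\mu_\otimes\|+\Big|\|\Pi\hat\mu-\mu_\otimes\|-\|\hat\mu-\mu_\otimes\|\Big|+\|\hat\mu-\mu\| .$$
The last term has mean at most $n^{-1/2}$. Given the sample, the landmarks are i.i.d. from $\hat{\mathbb P}_n$. So Lemma 4.1, with $\mathbb Q=\hat{\mathbb P}_n$ and $\mathbb Q_0=\mathbb P_\otimes$, bounds the middle term.

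All $\mu_m$ and $\tilde\mu_m$ have norm at most one. By telescoping, the first term is at most
$$\sum_m\big(\|(I-\Pi_m)\hat\mu_m\|+\|\hat\mu_m-\mu_m\|\big).$$
The map $\mathcal S$ is concave. Lemma A.1 in dimension one and Jensen's inequality thus give $\mathbb E\|(I-\Pi_m)\hat\mu_m\|^2\lesssim\mathcal S(\mathbb P_m)/N^2$. Finally, $\mathcal S(\mathbb P_m)\le\mathcal S(\mathbb P_\otimes)$, because $\min\{1,\cdot\}$ is subadditive.

**(ii)** Let $\gamma=1/(1+p)$, so that $r=1-\gamma/2$. For $\beta\in(\gamma,1]$,
$$\mathcal S(\mathbb P_\otimes)\le N^\beta\prod_m\sum_{j\in\mathbb Z}\mathbb P_m([j,j+1))^\beta .$$
By Hölder's inequality, the terms with $2^L\le|j|<2^{L+1}$ sum to at most $C2^{L(1-\beta/\gamma)}$. Each factor is therefore at most $C/(\beta-\gamma)$. For large $N$, take $\beta=\gamma+1/\log N$ to get $\mathcal S(\mathbb P_\otimes)\le CN^\gamma(\log N)^M$. Bounded $N$ is absorbed into $C$.

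**(iii)** Let $T=\lceil CN^{\gamma/M}\rceil$. Every cube in $[T,2T)^M$ satisfies $\langle\mu_\otimes,\chi_U\rangle\asymp\mathbb P(U)\asymp T^{-M(1+p)}$. Choose $C$ so that $N\mathbb P(U)\le1/8$. With probability at least $3/4$, at least half of these cubes contain no landmark.

Define $\mathbf u=(\langle\mu_1,\chi(\cdot-j)\rangle)_{T\le j<2T}$, and define $\tilde{\mathbf u}_m$ in the same way from $\tilde\mu_m$. Then $\|\mathbf u\|\asymp T^{-1/2-p}\asymp N^{-r/M}$. Since $r/M<1/2$, Bessel's inequality and (2) give $\|\tilde{\mathbf u}_m-\mathbf u\|=o_{\mathrm P}(\|\mathbf u\|)$, uniformly in $n\ge N$. Hence
$$\|\otimes_m\tilde{\mathbf u}_m-\mathbf u^{\otimes M}\|=o_{\mathrm P}(\|\mathbf u\|^M).$$
The entries of $\mathbf u^{\otimes M}$ are all comparable, so any half of them has Euclidean norm at least $c\|\mathbf u\|^M$. By (3) with $f=\tilde\mu_\otimes$, we obtain $\mathrm{HSIC}_{\mathrm N}\ge cN^{-r}$ with probability at least $3/4-o(1)$. ∎

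#### A.2.4 Proof of Lemma 4.2

Fix points $z_1,\dots,z_N$, and let $E$ be the orthogonal projection onto the span of the $\psi(z_i)$. The function $F=F_B-F_{EBE}$ vanishes at every $z_i$.

We have $0\preceq EBE\preceq E$ and $\operatorname{rank}E\le N$. Therefore
$$\|F_{EBE}\|\le\|EBE\|_{\mathrm{HS}}\le\sqrt N,\qquad\int F_{EBE}\,\mathrm d\mathbb P\le\operatorname{tr}(EG^{\otimes M})\le\Lambda_N .$$
For any weights,
$$\Big\langle F,\ \mu_\otimes-\sum_i\alpha_i\phi(z_i)\Big\rangle=\int F\,\mathrm d\mathbb P\ge\int F_B\,\mathrm d\mathbb P-\Lambda_N .$$
Since $\|F\|\le\|F_B\|+\sqrt N$, Cauchy–Schwarz gives the claim. ∎

#### A.2.5 Proof of Lemma 4.3

Let $\mathcal L$ be the closed complex span of the projections $\psi(x)\otimes\psi(x)$ in the Hilbert-Schmidt norm. It contains $G$ and is closed under adjoints. By Theorem A.2, $\|F_D\|$ is the norm of the projection of $D$ onto $\mathcal L$.

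Let $v_j$ be orthonormal eigenvectors of $G$ for the eigenvalues $\lambda_j$. The set
$$\mathcal G=\Big\{\sum_jw_j\sqrt{\lambda_j}\,v_j\otimes v_j:\ |w_j|=1\Big\}$$
contains every $G^{1/2+it}$. It lies in the Hilbert-Schmidt unit sphere, and it is compact because $\sum_j\lambda_j<\infty$. So it suffices to prove $\mathcal G\cap\mathcal L=\emptyset$.

**A convenient feature map.** Take $\xi$ from Theorem A.3. Since $\|\mu_\ell(\mathbb P_0)\|<1$, the support of $\mathbb P_0$ contains points $x_0,x_1$ with $\xi(x_0)\ne\xi(x_1)$. Let $\tau(x)\in\mathbb R$ be the coordinate of $\xi(x)$ in the direction of $\xi(x_0)-\xi(x_1)$. Then $\tau(x_0)\ne\tau(x_1)$.

The number $\rho$ does not depend on the choice of $\psi$. We may therefore take
$$\psi(x)=\Big(e^{-\tau(x)^2/2}\,\frac{\tau(x)^j}{\sqrt{j!}}\,\psi'(x)\Big)_{j\ge0}\in\ell^2(\mathbb N_0;\mathcal H'),$$
where $\psi'$ is a feature map of the Gaussian factor belonging to the remaining directions of $\xi$.

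Consider the usual annihilation and creation operators,
$$(ay)_j=\sqrt{j+1}\,y_{j+1},\qquad(a^*y)_j=\sqrt j\,y_{j-1}.$$
They are closed and mutually adjoint, with the same dense domain $\mathcal D=\{y:\sum_jj\|y_j\|^2<\infty\}$. Moreover, $\psi(x)\in\mathcal D$ and $a\psi(x)=\tau(x)\psi(x)$.

Every $D\in\mathcal L$ satisfies
$$Dy\in\mathcal D\quad\text{and}\quad aDy=Da^*y\qquad(y\in\mathcal D).$$
For $D=\psi(x)\otimes\psi(x)$, this holds because $\tau(x)$ is real. It extends to linear combinations, and then to limits because $a$ is closed.

**The contradiction.** Suppose $D\in\mathcal G\cap\mathcal L$. Then $DD^*=G$ and $\ker D=\ker G$. By continuity of $\psi$, this kernel is orthogonal to $\psi(x_0)$ and $\psi(x_1)$. Apply the relation above to $D$, $G$ and $D^*$ in turn. For $y\in\mathcal D$,
$$Da^*D^*y=aGy=Ga^*y=DaD^*y .$$
Thus $(a^*-a)D^*y\in\ker D$, and so
$$0=\langle(a^*-a)D^*y,\psi(x_0)\rangle=\langle y,D(a-a^*)\psi(x_0)\rangle .$$
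Since $\mathcal D$ is dense, $(a-a^*)\psi(x_0)\in\ker D$. Pairing with $\psi(x_1)$ gives
$$0=(\tau(x_0)-\tau(x_1))\sqrt{\ell(x_0,x_1)} .$$
Both factors are non-zero, which is a contradiction. ∎

#### A.2.6 Proof of Proposition 4.2

**The window.** Take a grid of mesh $1/T$ in $[-T,T]^d$. It has $\mathcal O(T^{2d})$ points. For either kernel $\ell$ or $\sqrt\ell$, the mean squared distance from the feature of $X_1$ to the span of the grid features is $\mathcal O(T^{-\theta}+T^{-p})$. The eigenvalues of both covariance operators are therefore $\mathcal O(j^{-1-c})$ for some $c>0$. In particular, $R_+<\infty$.

Lemma 4.3 gives $R_-<R_+$. By Jensen's inequality,
$$\rho\|\mu_1\|\ge\langle F_{G^{1/2}},\mu_1\rangle=\sum_j\lambda_j^{3/2}\ge e^{-R_+/2}.$$
Hence $R_-\ge-2\log\|\mu_1\|>0$.

**(i)** The average of $N$ i.i.d. features has mean squared error at most $1/N$. This proves the upper bound.

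For the lower bound we use typical eigenvalues, as in Schumacher (1995). Fix $\delta>0$ with $R_-+2\delta<R<R_+-2\delta$. Let $J_1,\dots,J_M$ be i.i.d. with $\Pr(J_m=j)=\lambda_j$, and put $\Theta=\prod_m\lambda_{J_m}$. By the law of large numbers, $-M^{-1}\log\Theta\to R_+$ in probability. Consequently,
$$\Lambda_N\le\Pr\big(\Theta>e^{-M(R_+-\delta)}\big)+Ne^{-M(R_+-\delta)}\to0 . \tag{6}$$
This step uses only $R<R_+-2\delta$.

Let $\lambda=e^{-M(R_++\delta)}$ and $B=G^{\otimes M}(G^{\otimes M}+\lambda I)^{-1}$. Then $0\preceq B\preceq I$, and
$$\int F_B\,\mathrm d\mathbb P=\operatorname{tr}(BG^{\otimes M})=\mathbb E\frac\Theta{\Theta+\lambda}\to1 .$$
The Fourier transform $\int e^{itv}/\cosh(\pi t)\,\mathrm dt=1/\cosh(v/2)$ gives
$$\frac x{1+x}=\int_{\mathbb R}\frac{x^{1/2+it}}{2\cosh\pi t}\,\mathrm dt\qquad(x>0).$$
Applying this to each eigenvalue yields, as a Bochner integral in the Hilbert-Schmidt norm,
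$$B=\int_{\mathbb R}\lambda^{-1/2-it}\,(G^{1/2+it})^{\otimes M}\,\frac{\mathrm dt}{2\cosh\pi t}.$$
Since $F_{D^{\otimes M}}=(F_D)^{\otimes M}$, we obtain
$$\|F_B\|^2\le\frac{\rho^{2M}}{4\lambda}=\tfrac14e^{M(R_-+\delta)}=o(N).$$
Lemma 4.2 now gives $e(N,M)\ge(1-o(1))/\sqrt N$.

**(ii)** Let $\Delta=\sum_m\|\tilde\mu_m-\mu_m\|$. Then $\Delta=\mathcal O_{\mathrm P}(M/\sqrt N)=o_{\mathrm P}(1)$. By telescoping, and since $\|\mu_1\|<1$ and $M\to\infty$,
$$\|\tilde\mu_\otimes-\mu_\otimes\|\le\Delta\,(\|\mu_1\|+\Delta)^{M-1}=o_{\mathrm P}(N^{-1/2}). \tag{7}$$
The claim follows from (i) and the triangle inequality.

**(iii)** The plain average of the landmark features lies in the range of $\Pi$. Its mean squared distance from $\mu_\otimes$ is at most $1/N+1/n$. Hence
$$\mathbb E\|\Pi\hat\mu-\mu_\otimes\|^2=\mathbb E\|\Pi(\hat\mu-\mu_\otimes)\|^2+\mathbb E\|(I-\Pi)\mu_\otimes\|^2\le\frac1N+\frac2n .$$
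The variable $N\|\Pi\hat\mu-\mu_\otimes\|^2$ thus has mean at most $1+o(1)$. By (i), it is surely at least $1-o(1)$. It therefore tends to one in probability, and (7) completes the proof of (iii).

**The case $M=o(\log N)$.** By the eigenvalue bound at the start of the proof, the one-component covariance operator $C_\ell$ satisfies $\operatorname{tr}C_\ell^\beta<\infty$ for some $\beta<1$. Since $C_k=C_\ell^{\otimes M}$,
$$\mathcal N_X(\lambda)\le\lambda^{-\beta}(\operatorname{tr}C_\ell^\beta)^M=\lambda^{-\beta}N^{o(1)},\qquad\|C_k\|_{\mathrm{op}}^{-1}=N^{o(1)} .$$
Theorem A.1 gives
$$\|\Pi\hat\mu-\mu_\otimes\|=\mathcal O_{\mathrm P}\big(n^{-1/2}+N^{-1+\beta/2+o(1)}\big)=o_{\mathrm P}(N^{-1/2}).$$
The bound (7) still holds, so $\sqrt N\,\mathrm{HSIC}_{\mathrm N}\to0$ in probability. ∎

## References

- F. Bach. Information theory with kernel methods. *IEEE Transactions on Information Theory*, 69, 2023.
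- A. Chatalic, N. Schreuder, A. Rudi, and L. Rosasco. Nyström kernel mean embeddings. *ICML*, 2022.
- A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.
- A. Chatalic, M. Letizia, N. Schreuder, and L. Rosasco. A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570, 2025.
- I. Choi, S. Pandey, and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470, 2026.
- H. Cohn and M. de Courcy-Ireland. The Gaussian core model in high dimensions. *Duke Mathematical Journal*, 167, 2018.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 1973.
- J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
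- M. Gnewuch, K. Ritter, and R. Rüßmann. Multi- and infinite-variate integration and $L^2$-approximation on Hilbert spaces with Gaussian kernels. arXiv:2412.05368, 2024.
- A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.
- E. Grosswald. The Student $t$-distribution of any degree of freedom is infinitely divisible. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.
- A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 65, 2021.
- F. Kalinke and Z. Szabó. Nyström $M$-Hilbert-Schmidt independence criterion. *UAI*, 2023. arXiv:2302.09930.
- F. Kalinke and Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. *NeurIPS*, 2024.
- T. Karvonen, C. J. Oates, and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 90, 2021.
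- D. Krieg and J. Vybíral. New lower bounds for the integration of periodic functions. arXiv:2302.02639, 2023.
- E. Novak and E. Sengelen Sevim. Optimal quadrature and the curse of dimensionality for a Veronese class. arXiv:2611.21004, 2026.
- N. Pfister, P. Bühlmann, B. Schölkopf, and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society, Series B*, 80, 2018.
- C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.
- B. Schumacher. Quantum coding. *Physical Review A*, 51, 1995.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.
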